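# Fixed-parameter tractability of the hyper-rectangular clustering problem with axis-parallel clusters and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a clustering of minimum total span, with $p$ axis-parallel clusters and $q$ outliers in $\mathbb{R}^d$, can be found deterministically in time $f(d,p,q)\,L^{O(1)}$, where $L$ is the input length and the exponent is an absolute constant. The problem is W[1]-hard if any one of the three parameters is left out, so this settles every parameterization by $d$, $p$, and $q$. The main tool is a structural theorem: one can construct $O_{d,p,q}(\log n)$ spanning trees on the $n$ input points such that an optimal clustering is obtained by deleting edges from one of them.

KEYWORDS: clustering, parameterized complexity, spanning trees, flow augmentation

## 1 Introduction

Let $\mathcal{X}$ be a set of $n$ points in $\mathbb{Q}^d$, and let $p\ge1$ and $q\ge0$ be integers. The *span* of a nonempty set $C\subseteq\mathcal{X}$ is the sum of the $d$ side lengths of $\mathrm{box}(C)$, the smallest axis-parallel hyper-rectangle containing $C$. A *clustering* discards at most $q$ points, called *outliers*, and splits the others into at most $p$ *clusters*. The *hyper-rectangular clustering problem with axis-parallel clusters and outliers* asks for a clustering whose *total span*, the sum of the spans of its clusters, is minimum.

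Marenco [12] studied this problem as a model of explainable clustering. He proved that it is NP-hard, solved the case $d=1$ in polynomial time, and developed a branch and cut procedure. A branch and price algorithm followed in [7], and the incremental method of [8] solves instances without outliers having up to 10,000 points. Niu, Dey, Günlük, and Lee [14] recently gave a polynomial algorithm and a compact formulation for the one-cluster problem that arises in pricing. In the experiments of [8, 12], the numbers $d$, $p$, and $q$ are all small, and the concern is how the effort grows with $n$. The worst-case form of this question is whether the problem is *fixed-parameter tractable*, that is, whether all three numbers can be kept out of the exponent of the running time.

The known exact techniques for objectives of this kind rest on separators that avoid the optimal clusters, an idea going back to [9]. An unpublished polynomial algorithm of this type for the planar problem without outliers is reported in [1]. Trying all sequences of separators gives an exponent that grows with the number of clusters, and tabulating all boxes gives one that grows with the dimension. For the sum of radii, the recent separator-based algorithms of [2, 6] likewise have an exponent that grows with the number of clusters. For the min-max objective such growth is unavoidable unless FPT = W[1]: covering points by four unit cubes is W[1]-hard with respect to $d$ [3], and covering planar points by $p$ unit squares is W[1]-hard with respect to $p$ [13].

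We prove that the total span behaves differently. The problem is fixed-parameter tractable with respect to $d+p+q$, with no assumption on the position or spread of the points (Theorem 4). No two of the three parameters suffice unless FPT = W[1] (Theorem 1). Our dependence on the parameters is doubly exponential, so we make no claim of practical efficiency.

The algorithm first builds a small family of spanning trees, one of which has all clusters of some optimal solution as subtrees (Theorem 2). It then optimizes over each tree. Spanning trees play a similar role in Thorup's algorithm for graph $k$-cut [15], and in the algorithm of [11] for perturbation-resilient instances, where a minimum spanning tree is enough. Our construction borrows the diagonal shifts of quadtrees from [4] and a cone argument from [16]. On a given tree there are still about $n^{p+q-1}$ ways to delete edges. We avoid enumerating them by combining directed flow augmentation [10] with an encoding of the span by chains of arcs, similar to the one in [14].

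Section 2 contains the lower bounds. Section 3 introduces stable partitions, Section 4 constructs the trees, and Section 5 gives the algorithm. Section 6 lists some open questions. We write $[m]=\{1,\dots,m\}$, and $L$ denotes the encoding length of the instance. All norms and distances are taken in $\ell_1$, so $\mathrm{span}\{x,y\}=\|x-y\|$. We let $U=\{\pm e_1,\dots,\pm e_d\}$ be the set of signed unit vectors.

## 2 Computational complexity

The decision version of the problem asks whether some clustering has total span at most a given $\kappa$. We reduce from the problem of deciding whether a graph with $N$ vertices has a clique of size $h$. This problem is W[1]-hard with respect to $h$, and under the exponential time hypothesis (ETH) it has no $f(h)N^{o(h)}$ algorithm for any computable $f$ (see [5]).

**Theorem 1** *The decision version is W[1]-hard (a) with respect to $d$ and (b) with respect to $p+q$. Under ETH, it cannot be solved in time $f(d)L^{o(d)}$ or $f(p+q)L^{o(p+q)}$ for any computable $f$. These statements remain true under the restriction $p=1$, and also under the restriction $q=0$.*

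*Proof.* Given $G=([N],E)$ and $h$, we construct in polynomial time a set $\mathcal{X}$ and integers $k$ and $\kappa$ with the following properties.

- (i) If $G$ has an $h$-clique, then $\mathcal{X}$ can be partitioned into one set of span at most $\kappa$ and at most $k-1$ singletons.
- (ii) If $\mathcal{X}$ has a partition into at most $k$ parts with total span at most $\kappa$, then $G$ has an $h$-clique.

A singleton can serve either as a cluster or as an outlier. Hence this is a valid reduction for every choice of $p\ge1$ and $q\ge0$ with $p+q=k$. We will have $d=2h+1$ in (a) and $k=h+1$ in (b), which gives all the assertions.

For (a), assume $N\ge h\ge2$, and put
$$W=\tbinom h2N^2+1,\qquad \rho=h(N+1),\qquad \tau=\tbinom h2\left(W(N+1)^2+1\right).$$
Group the coordinates of $\mathbb{R}^{2h}$ into $h$ blocks of size two. Form a list $y^1,\dots,y^m$ consisting of the following vectors.

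- For every two coordinates $t<t'$ in different blocks and all $\alpha,\beta\in[N]$, take $W$ copies of $\alpha e_t+\beta e_{t'}$.
- For all $i<j$ in $[h]$ and every ordered pair $(a,b)$ of adjacent vertices, take the vector with $(a,N+1-a)$ in block $i$, with $(b,N+1-b)$ in block $j$, and with zeros elsewhere.

There are fewer than $W$ vectors of the second kind, and $m\ge\tau$. For $r\in\{0,\dots,N\}^{2h}$, let $c(r)$ be the number of indices $\nu$ with $y^\nu\le r$ coordinatewise.

**Claim 1: some $r$ has $\|r\|\le\rho$ and $c(r)\ge\tau$ if and only if $G$ has an $h$-clique.** Let $\|r\|\le\rho$, and let $s_i$ be the sum of block $i$ of $r$. The vectors of the first kind contribute $W\sum_{i<j}s_is_j$ to $c(r)$. We have $\sum_{i<j}s_is_j\le\binom h2(N+1)^2$, with equality exactly when every $s_i$ equals $N+1$. If the inequality is strict, then $c(r)<\tau$. Otherwise, block $i$ of $r$ is $(a_i,N+1-a_i)$ for some $a_i\in[N]$, and the vectors of the second kind contribute the number of pairs $i<j$ with $a_ia_j\in E$. In this case $c(r)\ge\tau$ exactly when $a_1,\dots,a_h$ form a clique. $\Diamond$

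Put $k=m-\tau+1$, $\Lambda=\rho+1$, and $\kappa=m\Lambda+\rho$. Let $\mathcal{X}\subseteq\mathbb{Q}^{2h+1}$ consist of the points $(y^\nu,\nu\Lambda)$ for $\nu\in[m]$, together with the *spine* points $(\mathbf 0,j/k)$ for $j=0,\dots,km\Lambda$. For (i), take $r$ from Claim 1, and put the spine and all points with $y^\nu\le r$ in one set.

For (ii), note that a part with $s$ spine points has length at least $(s-1)/k$ in the last coordinate. The parts meeting the spine therefore have total length greater than $m\Lambda-1$ in that coordinate. Every other part is a singleton, since otherwise it would add at least $\Lambda$ and the total would exceed $\kappa$. Hence the parts meeting the spine contain at least $m-(k-1)=\tau$ of the points $(y^\nu,\nu\Lambda)$. Let $r$ be the coordinatewise maximum of these $y^\nu$. The same parts have total length at least $\|r\|$ in the first $2h$ coordinates, so $\|r\|<\rho+1$. Since $r$ is integral, Claim 1 yields a clique.

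For (b), we use the point set from [12, Theorem 1]. We may assume that $h\ge4$, that $N>2h+2$, and that all degrees are at least two, by repeatedly deleting vertices of smaller degree and then adding a long disjoint cycle. Represent each vertex by its incidence vector in $\{0,1\}^E$. These vectors are distinct. Put $k=h+1$ and $\kappa=|E|-\binom h2$. Property (i) follows by making the vertices of the clique singletons.

For (ii), the coordinate $ab\in E$ contributes at least one to the total span unless $\{a,b\}$ is a union of parts. So at least $\binom h2$ edges are unions of parts. Some part has three or more elements. Thus, if $s$ parts are singletons, at most $h-s$ parts have size two, and $\binom s2+h-s\ge\binom h2$. Since $h\ge4$, this forces $s=h$, and the singletons form a clique. $\square$

## 3 Stable partitions

From now on we regard each outlier as a singleton part. A clustering then gives a partition of $\mathcal{X}$ into at most $k:=p+q$ nonempty parts.

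**Definition 1** *A partition of a finite point set is stable if every family $C_1,\dots,C_m$ of $m\ge2$ distinct parts satisfies*
$$\sum_{i=1}^m\mathrm{span}(C_i)<\mathrm{span}(C_1\cup\dots\cup C_m).\tag{1}$$

**Proposition 1** *Some optimal clustering gives a stable partition.*

*Proof.* Take an optimal clustering with the fewest parts, and suppose that a family violates (1). Its union has positive span, so some member has positive span and is therefore a cluster. Merging the family into one cluster does not increase the number of clusters, the number of outliers, or the total span. It decreases the number of parts, a contradiction. $\square$

Let $I_t(C)$ be the projection of $\mathrm{box}(C)$ on the coordinate $t$. For a family $\mathcal{D}$ of nonempty finite sets with union $D$, let $\nu_t(s)$ be the number of members $C\in\mathcal{D}$ with $s\in I_t(C)$. Define the *gap* and the *overlap* of $\mathcal{D}$ by
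$$\mathrm{gap}(\mathcal{D})=\sum_{t=1}^d\big|\{s\in I_t(D):\nu_t(s)=0\}\big|,\qquad \mathrm{ov}(\mathcal{D})=\sum_{t=1}^d\int\max\{\nu_t(s)-1,0\}\,ds,$$
where $|\cdot|$ denotes length. Integrating $1-\nu_t$ over $I_t(D)$ and summing over $t$ gives
$$\mathrm{span}(D)-\sum_{C\in\mathcal{D}}\mathrm{span}(C)=\mathrm{gap}(\mathcal{D})-\mathrm{ov}(\mathcal{D}).\tag{2}$$
Thus (1) says that the overlap is smaller than the gap.

**Proposition 2** *Let $D_1,\dots,D_m$, with $m\ge2$, be nonempty subsets of distinct parts of a stable partition. Then $D_1,\dots,D_m$ satisfy (1). In particular, the restriction of a stable partition to a subset is stable, and the box of a part contains no point of another part.*

*Proof.* Let $C_i$ be the part containing $D_i$. Replacing each $C_i$ by $D_i$ cannot increase the overlap. A value counted in the gap of $C_1,\dots,C_m$ has each $C_i$ entirely on one of its sides, and both sides are occupied. It is therefore also counted in the gap of $D_1,\dots,D_m$. The first assertion now follows from (2). For the last assertion, take a whole part and a singleton from another part. $\square$

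We say that a spanning tree on $\mathcal{X}$ *supports* a partition if every part induces a connected subtree. A single tree need not support all stable partitions. For example, each of the three partitions of $\{(0,0),(6,0),(3,2)\}$ into a pair and a singleton is stable, and a spanning tree supports only two of them.

## 4 A family of spanning trees

In this section we construct a small family of trees that together support all stable partitions with at most $k$ parts. We assume $n,k\ge2$. After scaling and translating, we also assume that all coordinates are integers in $[0,\Delta)$, with $\log\Delta=L^{O(1)}$. We call a quantity *bounded* if it is at most $2^{2^{(d+k)^{O(1)}}}$.

Each tree is assembled along a quadtree, by choosing in every cell some edges that join its children. We will arrange that each cell has a bounded number of choices and that, for any given stable partition, the choice matters in only a bounded number of cells.

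Put $\eta=dk^2$, $\mu=8dk\eta+1$, and $M=\mu^\eta$. Each pair $i,j\in\{0,\dots,\eta-1\}$ defines a quadtree as follows. Its *sides* are the numbers $\mu^iM^\ell$ with $\ell\in\mathbb{Z}$. The *grid values* for the side $\sigma$ are the numbers in $(j/\eta+\mathbb{Z})\sigma$. Used on every axis, they divide $\mathbb{R}^d$ into cubes that are products of intervals $[\gamma,\gamma+\sigma)$. These grids are nested, because $M\equiv1\pmod\eta$.

The *cells* are the cubes that meet $\mathcal{X}$, for all sides from the smallest one above $\eta\Delta$ down to the largest one not above $1$. Under inclusion they form a rooted tree of polynomial size. The root contains $\mathcal{X}$, each leaf contains one point of $\mathcal{X}$, and each cell has at most $M^d$ children.

Given a partition $\mathcal{P}$ of $\mathcal{X}$, the *incidence graph* of a non-leaf cell $Q$ is the bipartite graph on the children of $Q$ and the parts meeting $Q$, in which a child is adjacent to each part that it meets. The quadtree *fits* $\mathcal{P}$ if all incidence graphs are forests. In that case, at most one part meets two given children of a cell.

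**Lemma 1** *For every stable partition $\mathcal{P}$ with at most $k$ parts, one of the $\eta^2$ quadtrees fits $\mathcal{P}$.*

*Proof.* Let $\mathcal{I}$ consist of the intervals $I_t(A)\cap I_t(B)$ of positive length, where $t\in[d]$ and $A,B$ are distinct parts. There are fewer than $\eta$ of them. For each $I\in\mathcal{I}$, the interval $[\,|I|/(dk),\ \eta|I|\,]$ contains at most one integer power of $\mu$. We can thus choose $i$ so that none of these intervals contains a side.

For $I\in\mathcal{I}$, let $\sigma_I$ be the smallest side above $\eta|I|$. Then $I$ contains at most one multiple of $\sigma_I/\eta$. We can thus choose $j$ so that no $I\in\mathcal{I}$ contains a grid value for $\sigma_I$. By nesting and the choice of $i$,
$$\text{no } I\in\mathcal{I}\text{ contains a grid value for a side }\sigma\ge|I|/(dk).\tag{3}$$

Suppose that an incidence graph has a cycle $Q_1,C_1,\dots,Q_m,C_m$, where $2\le m\le k$ and the cells have side $\sigma$. A value counted in the gap of $C_1,\dots,C_m$ separates two cyclically consecutive parts, so it lies in the projection of the cell between them. The gap is therefore at most $dk\sigma$, and by stability the overlap is less than $dk\sigma$.

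Choose a coordinate $t$ and a grid value $\gamma$ for $\sigma$ that separates $Q_1$ from $Q_2$. Each cell of the cycle lies in $\{x_t<\gamma\}$ or in $\{x_t\ge\gamma\}$, and the cycle changes sides at least twice. Hence two distinct parts $A,B$ of the cycle have points on both sides. The interval $I=I_t(A)\cap I_t(B)$ has positive length, contains $\gamma$, and satisfies $|I|<dk\sigma$. This contradicts (3). $\square$

Next we discard pairs of points that are not needed to connect any part.

**Definition 2** *Let $y,z$ be distinct points of $\mathcal{X}$ in a cell $Q$. The ordered pair $(y,z)$ is blocked in $Q$ if there are $u\in U$ and $w_1,\dots,w_k\in\mathcal{X}\cap Q$, not necessarily distinct, such that*

- *(a) $\|y-w_i\|<\|y-z\|$ and $\|w_i-z\|<\|y-z\|$ for $i\in[k]$,*
- *(b) $u\cdot z\le u\cdot w_i\le u\cdot y$ for $i\in[k]$, and*
- *(c) $u\cdot(w_{i+1}-w_i)\ge\mathrm{dist}(w_i,\mathrm{box}\{y,z\})$ for $i\in[k-1]$.*

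*The pair $\{y,z\}$ is open in $Q$ if neither of its orderings is blocked. A link of $Q$ is an open pair whose ends lie in different children of $Q$.*

For fixed $y$, $z$, and $u$, blocking amounts to the existence of a walk with $k$ vertices in the digraph that (c) defines on the points satisfying (a) and (b). All links can therefore be computed in time polynomial in $L$ and $k$.

**Lemma 2** *Let $C$ be a part of a stable partition with at most $k$ parts, and let $Q$ be a cell. Any two points of $C\cap Q$ are joined within $C\cap Q$ by a path of pairs that are open in $Q$.*

*Proof.* We use induction on the distance between the two points $y,z$. If the pair is open, we are done. Otherwise, say $(y,z)$ is blocked by $w_1,\dots,w_k$. By (a), it suffices to show that some $w_i$ lies in $C$. If none does, then two of them, $w_i$ and $w_j$ with $i<j$, lie in the same one of the other parts. For $\mathcal{D}=\{\{y,z\},\{w_i,w_j\}\}$, conditions (c) and (b) give
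$$\mathrm{gap}(\mathcal{D})\le\mathrm{dist}(w_i,\mathrm{box}\{y,z\})\le u\cdot(w_j-w_i)\le\mathrm{ov}(\mathcal{D}).$$
This contradicts Proposition 2. $\square$

Call a cell *critical* for $\mathcal{P}$ if one of its links has its ends in different parts. Two parts may share a cell at every level of the quadtree. Nevertheless, the number of critical cells does not depend on the depth.

**Lemma 3** *If the quadtree fits a stable partition $\mathcal{P}$ with at most $k$ parts, then at most $\Gamma:=7d\,9^dk^3$ cells are critical for $\mathcal{P}$.*

*Proof.* Fix distinct parts $A$ and $B$, and let $m$ be the number of cells having a link between them. It suffices to prove $m\le13d\,9^dk$, and we may assume $m\ge2$. Any two of these cells are nested, since otherwise two children of their lowest common ancestor would both meet $A$ and $B$. List the cells as $Q_1\supsetneq\dots\supsetneq Q_m$, and choose such a link $\{y_j,z_j\}$ of each $Q_j$.

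For $j<m$, let $Q'_j$ be the child of $Q_j$ containing $Q_{j+1}$, and name the ends so that $y_j\notin Q'_j$. The child containing $y_j$ lies *beyond* $Q'_j$ in some direction $u\in U$, meaning that on this child $u\cdot x$ is at least $c_j:=\sup\{u\cdot x:x\in Q'_j\}$. Classify the indices $j<m$ by this direction and by the part containing $y_j$. Keep the largest of the $4d$ classes and renumber its indices consecutively. The direction $u$ is now fixed, and we may assume $y_j\in A$ and $z_j\in B$ for all $j$.

Let $\sigma_j$ be the side of $Q_j$, and let $l\ge j+3$. The cell $Q_{j+1}\subseteq Q'_j$ has a child beyond $Q'_{j+1}$, and its children have side at least $\sigma_{j+2}$. Since $y_l\in Q'_{j+1}$,
$$u\cdot y_j\ \ge\ c_j\ \ge\ c_{j+1}+\sigma_{j+2}\ \ge\ u\cdot y_l+M\sigma_l.$$
Keep every third index and renumber these as $1,\dots,h$, so that $h\ge(m-1)/(12d)$. Put $\delta_l=d\sigma_l$, which bounds the diameter of $Q_l$. As $M>8d$,
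$$u\cdot(y_j-y_l)>8\delta_l\qquad\text{for }1\le j<l\le h.\tag{4}$$
We shall use the following identity, which can be checked in each coordinate:
$$\|y-w\|+\|w-z\|=\|y-z\|+2\,\mathrm{dist}(w,\mathrm{box}\{y,z\}).\tag{5}$$

**Claim 1: $\mathrm{dist}(y_l,\mathrm{box}\{y_j,z_j\})<2\delta_l$ for $j<l$.** Call this distance $e$. We have $\|y_l-z_l\|\le\delta_l$ and $\mathrm{span}\{y_j,z_j,y_l\}=\|y_j-z_j\|+e$. By (5) and Proposition 2,
$$\begin{aligned}\|y_j-z_j\|+2e-\delta_l&\le\|y_j-y_l\|+\|z_j-z_l\|\\&<\mathrm{span}\{y_j,y_l,z_j,z_l\}\le\|y_j-z_j\|+e+\delta_l.\end{aligned}$$
Hence $e<2\delta_l$. $\Diamond$

**Claim 2: $h\le9^dk+1$.** Suppose otherwise, and put $o=y_h$. By the usual volume argument, the unit sphere is covered by at most $9^d$ balls of radius $1/4$. So there are indices $j_0<\dots<j_k<h$ for which the unit vectors $(y_{j_i}-o)/\|y_{j_i}-o\|$ are pairwise within distance $1/2$. Put $y=y_{j_0}$, $z=z_{j_0}$, and $(w_1,\dots,w_k)=(y_{j_k},\dots,y_{j_1})$. All these points lie in $Q_{j_0}$. We show that they block $(y,z)$, which is impossible for a link.

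Condition (c) follows from (4) and Claim 1. For the other two conditions, let $w=y_l$ be one of the $w_i$. By Claim 1 and (4),
$$\min\{u\cdot y,\ u\cdot z\}<u\cdot o+2\delta_h<u\cdot w<u\cdot y,$$
which gives (b). By (5), Claim 1, and (4),
$$\|w-z\|<\|y-z\|+4\delta_l-\|y-w\|<\|y-z\|.$$

It remains to bound $\|y-w\|$. From (4) and $w,o\in Q_l$ we get $8\delta_h<\|w-o\|\le\delta_l<\|y-o\|$. Let $w^*$ be the point of the segment from $o$ to $y$ at distance $\|w-o\|$ from $o$. The choice of the indices gives $\|w-w^*\|\le\|w-o\|/2$. Therefore
$$\|y-w\|\le\|y-o\|-\tfrac12\|w-o\|<\|y-o\|-4\delta_h<\|y-z\|,$$
where the last step applies (5) and Claim 1 to $o$. This proves (a). $\Diamond$

We conclude that $m\le12d(9^dk+1)+1\le13d\,9^dk$. $\square$

A cell may still have many links, so we replace their ends by a bounded set of representatives. Let $Z_1,Z_2\subseteq\mathcal{X}$ be disjoint and nonempty. Call a partition of a subset of $Z_1\cup Z_2$ *admissible* if it is stable, has at most $k$ parts, and has exactly one part meeting both $Z_1$ and $Z_2$. We call that part *mixed*.

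**Lemma 4** *Let $m_0=(k^2+1)^{k^2+1}$. In time $k^{O(m_0)}L^{O(1)}$ one can compute a set $R\subseteq Z_1$ with $|R|<m_0$ that meets the mixed part of every admissible partition of $Z_1\cup Z_2$.*

*Proof.* We first prove a statement about small subsets. Let $a_1,\dots,a_{m_0}\in Z_1$ be distinct, let $b_1,\dots,b_{m_0}\in Z_2$ be arbitrary, and let $W$ be the set of all these points. Call $i$ *realizable* if some admissible partition $\mathcal{P}_i$ of $W$ has a mixed part that contains $a_i$ and $b_i$ but no $a_j$ with $j\ne i$.

**Claim 1: some index is not realizable.** Suppose that all the partitions $\mathcal{P}_i$ exist. Say that $j$ and $l$ *agree* in $\mathcal{P}_i$ if $a_j,a_l$ share a part and $b_j,b_l$ share a part. This is an equivalence relation with at most $k^2$ classes.

Starting with $[m_0]$, repeat the following step $k^2+1$ times: remove an index $i$, and among the remaining indices keep only a largest class of $\mathcal{P}_i$. For $s\ge1$, this step turns a set of size at least $(k^2+1)^s$ into one of size at least $(k^2+1)^{s-1}$. So some index $l$ survives. Among the $k^2+1$ indices chosen in the steps, two agree in $\mathcal{P}_l$. Call the earlier one $i$ and the later one $j$. Then $j,l$ agree in $\mathcal{P}_i$, and $i,j$ agree in $\mathcal{P}_l$. There are three cases.

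- If $b_l$ is in the mixed part of $\mathcal{P}_i$, then $\{a_i,b_l\}$ and $\{a_j,a_l\}$ lie in two distinct parts of $\mathcal{P}_i$, while $\{a_l,b_l\}$ and $\{a_i,a_j\}$ lie in two distinct parts of $\mathcal{P}_l$. Take the closed tour $a_i,a_j,a_l,b_l$.
- If $b_i$ is in the mixed part of $\mathcal{P}_l$, the same holds with $b_i$ in place of $b_l$. Take the closed tour $a_i,a_j,a_l,b_i$.
- Otherwise, since only one part is mixed, $\{a_i,b_i\}$, $\{a_j,a_l\}$, and $\{b_j,b_l\}$ lie in three distinct parts of $\mathcal{P}_i$. Likewise, $\{a_l,b_l\}$, $\{a_i,a_j\}$, and $\{b_i,b_j\}$ lie in three distinct parts of $\mathcal{P}_l$. Take the closed tour $a_i,a_j,a_l,b_l,b_j,b_i$.

In each case the listed pairs are exactly the edges of the tour. Applying Proposition 2 to both partitions and adding, we find that the length of the tour is less than twice the span of its points. This is impossible, because a closed tour traverses its range in each coordinate at least twice. $\Diamond$

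Start with $R=Z_1$. While $|R|\ge m_0$, we remove a point as follows. Choose distinct $a_1,\dots,a_{m_0}\in R$ and list all pairs $(i,b)\in[m_0]\times Z_2$. As long as every $i$ has a pair on the list, choose one such pair $(i,b_i)$ for each $i$. Enumerate the partitions of the resulting set $W$ into at most $k$ parts, find an index $i$ that is not realizable, and delete $(i,b_i)$ from the list.

If $(i,b)$ is deleted, then no admissible partition of $Z_1\cup Z_2$ has a mixed part containing $a_i$ and $b$ but no other $a_j$. Indeed, its restriction to $W$ would have made $i$ realizable. After at most $m_0n$ deletions, some $i$ has no pair left. Every mixed part containing $a_i$ then contains another $a_j$, so we may remove $a_i$ from $R$. There are at most $n$ removals, and the time bound follows. $\square$

**Theorem 2** *There is a function $g(d,k)=2^{2^{(d+k)^{O(1)}}}$ such that, in time $g(d,k)L^{O(1)}$, one can compute at most $g(d,k)\log n$ spanning trees on $\mathcal{X}$ with the following property: every stable partition of $\mathcal{X}$ with at most $k$ parts is supported by one of them.*

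*Proof.* We carry out the following construction for each of the $\eta^2$ quadtrees.

Let $Q$ be a cell, and let $Q',Q''$ be two children joined by at least one link. Let $Z'\subseteq Q'$ and $Z''\subseteq Q''$ be the sets of ends of the links between them. Apply Lemma 4 in both orders to obtain $R'\subseteq Z'$ and $R''\subseteq Z''$. Both sets are nonempty, since the partition with a single part is admissible. The pairs in $R'\times R''$, over all such $Q',Q''$, are the *candidate edges* of $Q$.

An *option* for $Q$ is a set of candidate edges that becomes a spanning tree on the children when each child is contracted. Options exist, by Lemma 2 applied to the partition $\{\mathcal{X}\}$. Their number is at most the bounded quantity $F:=(M^dm_0)^{2M^d}$. By induction from the leaves, choosing one option in each non-leaf cell produces a spanning tree on $\mathcal{X}$.

Now fix a stable partition $\mathcal{P}$ with at most $k$ parts, and a quadtree that fits it (Lemma 1). Call an option for $Q$ *good* if, for every part $C$, its edges with both ends in $C$ connect all the children that meet $C$. If all chosen options are good, the same induction shows that each nonempty set $C\cap Q$ is connected. The tree then supports $\mathcal{P}$.

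Let $Q$ have $c$ children, of which $c_C$ meet the part $C$. If its incidence forest has $\omega$ components, then counting edges gives
$$\sum_{C:\,C\cap Q\ne\emptyset}(c_C-1)=c-\omega.\tag{6}$$

**Claim 1: every non-leaf cell has a good option.** By Lemma 2, the children meeting a part $C$ are connected by links with both ends in $C$. Choose a spanning tree on these children formed by such links, and consider one of its edges, between $Q'$ and $Q''$. The part $C$ meets $Z'$ and $Z''$, and no other part meets both $Q'$ and $Q''$. The restriction of $\mathcal{P}$ to $Z'\cup Z''$ is therefore admissible, and $C$ meets $R'$ and $R''$. So the link can be replaced by a candidate edge with both ends in $C$.

The union of these trees, over all parts, has $\omega$ components on the $c$ children. By (6) it is a forest. Any extension of it to a spanning tree by candidate edges is a good option. $\Diamond$

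**Claim 2: if $Q$ is not critical, then every option for $Q$ is good.** Each link of $Q$ lies within a part, and at most one part meets two given children. Hence each set $Z'\cup Z''$ lies within a part, and so does each candidate edge. An option has $c-1$ edges, of which at most $c_C-1$ lie in $C$. By (6), equality must hold for every part $C$ meeting $Q$. The edges in $C$ therefore connect the $c_C$ children that meet $C$. $\Diamond$

By Lemma 3, it is now enough to select prescribed options in at most $\Gamma$ cells. We use a standard derandomization of color coding (see [10, Theorem 2.3]). In time $F^{O(\Gamma)}n^{O(1)}$ one can list $F^{O(\Gamma)}\log n$ maps $[n]\to[F]$ such that every map from at most $\Gamma$ elements of $[n]$ to $[F]$ extends to a listed one. Fewer than $n$ cells have two or more children. Number these cells, and label the options of each one by $[F]$, with repetitions if necessary. Each listed map then defines a spanning tree, and one of these trees supports $\mathcal{P}$. Finally, $\eta^2F^{O(\Gamma)}$ and $k^{O(m_0)}$ are bounded. $\square$

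## 5 A fixed-parameter algorithm

It remains to choose the edges to delete from a given tree. These choices interact, because the span of a cluster depends jointly on all the deleted edges around it. We handle this with the following theorem of Kim, Kratsch, Pilipczuk, and Wahlström.

Consider a digraph $D$ with a source, a sink, and arcs of capacity $1$ or $\infty$. A *cut* is a set of unit arcs that meets every path from the source to the sink. It is *minimal* if no proper subset is a cut. We write $D+A$ for the digraph obtained by adding the pairs in $A$ as arcs of infinite capacity.

**Theorem 3** ([10, Theorem 1.2]) *Given $D$ and an integer $K$, one can compute deterministically, in time $2^{O(K^4\log K)}|V(D)|^{O(1)}$, a family $\mathcal{A}$ of subsets of $V(D)\times V(D)$ such that every minimal cut of $D$ with at most $K$ arcs is a cut of minimum cardinality in $D+A$ for some $A\in\mathcal{A}$.*

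**Theorem 4** *The hyper-rectangular clustering problem with axis-parallel clusters and outliers can be solved deterministically in time $2^{2^{(d+p+q)^{O(1)}}}L^{O(1)}$, where the implied constants are absolute.*

*Proof.* Put $k=p+q$. The cases $n=1$ and $k=1$ are trivial. Otherwise we run the following dynamic program on each tree $T$ from Theorem 2 and return the best clustering found.

Root $T$ arbitrarily, and let $T_v$ be the set consisting of $v$ and its descendants. For $0\le p'\le p$ and $0\le q'\le q$, the entry $S(v,p',q')$ is either undefined or a clustering of $T_v$ with at most $p'$ clusters and $q'$ outliers. We call $(p',q')$ a *budget*. The entries are filled from the leaves upwards, each with the best of the candidates described next.

The candidates of the first kind discard $v$. They are generated if $q'\ge1$ and $v$ has at most $k-1$ children. We try all assignments of budgets to the children with sum at most $(p',q'-1)$, and combine the corresponding entries whenever all of them are defined.

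The candidates of the second kind place $v$ in a cluster, and are generated if $p'\ge1$. We build a digraph $D_v$ with source $v$, a new sink, and the following arcs.

- There is a unit *tree arc* from each vertex of $T_v$ to each of its children.
- For each $u\in U$, let $0=\alpha_1<\dots<\alpha_r$ be the nonnegative values of $u\cdot(x-v)$ for $x\in T_v$. There is a path of unit *bound arcs* through new vertices $(u,\alpha_1),\dots,(u,\alpha_r)$, ending at the sink.
- There is an infinite arc from $x\in T_v$ to $(u,u\cdot(x-v))$ whenever $u\cdot(x-v)\ge0$.

Apply Theorem 3 to $D_v$ with $K=k-1+2d$. For each $A\in\mathcal{A}$ such that the maximum flow in $D_v+A$ has value $\lambda\le K$, fix $\lambda$ source-sink paths that share no unit arc. Try all assignments of budgets $(p_j,q_j)$ to these paths with sum at most $(p'-1,q')$.

Given such an assignment, we define costs on the arcs of the $j$-th path. A bound arc leaving $(u,\alpha)$ costs $\alpha$. A tree arc entering $w$ costs the total span of $S(w,p_j,q_j)$, if this entry is defined. All arcs of $D_v+A$ that receive no cost are forbidden.

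We look for a cheapest cut $Z$ of $D_v+A$ with exactly $\lambda$ arcs, none of them forbidden. As in [10], one minimum cut computation finds $Z$ or shows that there is none: give the forbidden arcs infinite capacity, and give every other arc its cost plus a constant exceeding the sum of all costs. If $Z$ exists, it has exactly one arc on each of the $\lambda$ paths.

Let $H\subseteq T_v$ be the set reachable from $v$ by tree arcs outside $Z$. Every tree arc leaving $H$ belongs to $Z$. The candidate consists of the cluster $H$ together with the clustering $S(w,p_j,q_j)$ for each such arc, where $w$ is its head and $j$ is its path. This is a clustering of $T_v$ within the budget $(p',q')$.

**Claim 1: the total span of this candidate is at most the cost of $Z$.** Put $\beta_u=\max_{x\in H}u\cdot(x-v)$ for $u\in U$, so that
$$\mathrm{span}(H)=\sum_{u\in U}\beta_u.\tag{7}$$
The vertex $(u,\beta_u)$ can be reached from $v$ without using $Z$. Hence $Z$ contains a bound arc of direction $u$ with cost at least $\beta_u$. These $2d$ arcs pay for $H$, the tree arcs leaving $H$ pay for the other clusters, and all remaining costs are nonnegative. $\Diamond$

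Fix an optimal clustering whose partition $\mathcal{P}$ is stable (Proposition 1), and a tree $T$ from the family that supports $\mathcal{P}$. The *top* of a part is its vertex closest to the root. If $v$ is a top, then $T_v$ is a union of parts. Let $p_v$ and $q_v$ be the numbers of clusters and outliers among these parts, and let $s_v$ be their total span.

**Claim 2: for every top $v$, the entry $S(v,p_v,q_v)$ is defined and has total span at most $s_v$.** We use induction from the leaves. If $v$ is an outlier, its children are the tops of at most $k-1$ distinct parts, and a candidate of the first kind proves the claim.

Otherwise, let $H^*$ be the cluster containing $v$, and define $\beta^*_u$ for $H^*$ as in Claim 1. Let $Z^*$ consist of the tree arcs leaving $H^*$ and the $2d$ bound arcs leaving the vertices $(u,\beta^*_u)$. This is a cut of $D_v$. The heads of its tree arcs are the tops of distinct parts other than $H^*$, so $|Z^*|\le K$.

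To see that $Z^*$ is minimal, we exhibit for each of its arcs a source-sink path using no other arc of $Z^*$. For the bound arc of direction $u$, go from $v$ to $(u,0)$ and follow the bound arcs. For a tree arc $(x,w)$, Proposition 2 gives $w\notin\mathrm{box}(H^*)$, so $u\cdot(w-v)>\beta^*_u$ for some $u\in U$. Go from $v$ to $x$ within $H^*$, then to $w$, then to $(u,u\cdot(w-v))$, and follow the bound arcs.

By Theorem 3, $Z^*$ is a cut of minimum cardinality in $D_v+A$ for some $A\in\mathcal{A}$. For this $A$ we have $\lambda=|Z^*|$, and the arcs of $Z^*$ correspond bijectively to the fixed paths. Assign the budget $(p_w,q_w)$ to the path containing a tree arc $(x,w)\in Z^*$, and assign $(0,0)$ to the other paths. These budgets sum to $(p_v-1,q_v)$. By induction and (7), $Z^*$ has no forbidden arc and costs at most $s_v$. The cut computed by the algorithm costs no more, and Claim 1 completes the induction. $\Diamond$

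Claim 2 applied to the root shows that the algorithm finds an optimal clustering. Each tree has at most $n(k+1)^2$ entries. Each entry requires at most one application of Theorem 3 and at most $|\mathcal{A}|(k+1)^{2K}$ minimum cut computations, on numbers of polynomial length. The size of $\mathcal{A}$ is bounded by the running time in Theorem 3. Together with Theorem 2, this gives the stated time bound. $\square$

**Corollary 1** *Assume FPT $\ne$ W[1]. The problem is fixed-parameter tractable with respect to a subset of $\{d,p,q\}$ if and only if this subset contains all three parameters.*

*Proof.* Theorem 4 gives tractability. Theorem 1(a) excludes $\{d,p\}$ by taking $p=1$, and $\{d,q\}$ by taking $q=0$. Theorem 1(b) excludes $\{p,q\}$. Hardness carries over to smaller subsets. $\square$

## 6 Concluding remarks

When the dimension and the numbers of clusters and outliers are bounded, an optimal clustering can be found in polynomial time of a degree that depends on none of them. The geometric input is inequality (1), which compares a sum of spans with the span of a union. It has no counterpart for the min-max objective, where the corresponding problem is W[1]-hard [3, 13].

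We have not optimized either factor of the running time. It would be of interest to obtain a dependence $2^{(d+p+q)^{O(1)}}$ on the parameters, or a nearly linear dependence on $n$. On the structural side, the bound in Lemma 4 does not involve the dimension, while the constructions behind Lemmas 1 and 3 do. We do not know whether the number of trees in Theorem 2 can be made independent of $d$.

Finally, the linear relaxation of the assignment formulation in [12] has value zero whenever $p\ge2$. Since some optimal clustering is stable, one may add to that formulation any constraint satisfied by all stable partitions, such as the connectivity conditions of Lemma 2. Whether such constraints help a branch and cut procedure is a computational question that we leave open.

## References

[1] Abrahamsen, M., Adamaszek, A., Bringmann, K., Cohen-Addad, V., Mehr, M., Rotenberg, E., Roytman, A., Thorup, M.: Fast fencing. Proceedings of STOC (2018). arXiv:1804.00101.

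[2] Abrahamsen, M., de Berg, S., Meijer, L., Nusser, A., Theocharous, L.: Clustering with few disks to minimize the sum of radii. Proceedings of SoCG (2024). arXiv:2312.08803.

[3] Cabello, S., Giannopoulos, P., Knauer, C., Marx, D., Rote, G.: Geometric clustering: fixed-parameter tractability and lower bounds with respect to the dimension. ACM Transactions on Algorithms 7, Article 43 (2011).

[4] Chan, T. M.: Approximate nearest neighbor queries revisited. Discrete & Computational Geometry 20 359–373 (1998).

[5] Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015).

[6] da Fonseca, G. D., Gerard, Y.: Faster sum-of-radii clustering with few balls. arXiv:2612.01186 (2026).

[7] Delle Donne, D., Marenco, J.: A branch-and-price algorithm for the hyper-rectangular clustering problem with axis-parallel clusters and outliers. Computational Optimization and Applications 90 583–605 (2025).

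[8] Delle Donne, D., Marenco, J., Moreno, E.: Exact hyper-rectangular clustering via adaptive subset selection. arXiv:2410.11803.

[9] Goodman, A. W., Goodman, R. E.: A circle covering theorem. American Mathematical Monthly 52 494–498 (1945).

[10] Kim, E. J., Kratsch, S., Pilipczuk, M., Wahlström, M.: Flow-augmentation I: Directed graphs. arXiv:2111.03450. Preliminary version in Proceedings of STOC (2022).

[11] Makarychev, K., Makarychev, Y.: Metric perturbation resilience. arXiv:1607.06442 (2016).

[12] Marenco, J.: An integer programming approach for the hyper-rectangular clustering problem with axis-parallel clusters and outliers. Discrete Applied Mathematics 341 180–195 (2023).

[13] Marx, D.: Efficient approximation schemes for geometric problems? Proceedings of ESA 448–459 (2005).

[14] Niu, A., Dey, S., Günlük, O., Lee, J.: Boxing problem. arXiv:2610.38085 (2026).

[15] Thorup, M.: Minimum $k$-way cuts via deterministic greedy tree packing. Proceedings of STOC (2008).

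[16] Yao, A. C.: On constructing minimum spanning trees in $k$-dimensional spaces and related problems. SIAM Journal on Computing 11-4 721–736 (1982).
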